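# Optimal Outlier Displacement Bounds for Consensus Learning in Arbitrary Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $k$ outliers are added to $n$ objects of a metric space, the generalized median moves by at most $2/(n-k)$ times the original sum of distances. This bound is tight for the median. We ask how far it can be lowered by any other way of forming a consensus. We show that no rule, even a randomized one, has a constant below $1/(n-k)$. A suitably weighted random choice among the input objects attains this value in every metric space if $k\ge n/2$, and comes within a factor $9/8$ of it for all $k$. For $k<n/3$ we construct a space in which the value cannot be attained. It is attained for all $k$ in Hadamard spaces, for all metrics of negative type (including the Kendall-tau distance), and for all norms on $\mathbb R^d$. For general metrics and $k<n/2$ the exact constant remains open, with bounds that differ by a factor of at most $10/9$.

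## 1 Introduction

A consensus of several objects should change little when some of the inputs are outliers. In this paper we study how small this change can be made when only a distance function is available.

Let $O$ be a multi-set of $n$ objects in a space $\mathcal D$ with metric $\delta$. A *generalized median* (GM) of $O$ is an object
$$\bar o\in\arg\min_{y\in\mathcal D}\Omega_O(y),\qquad \Omega_O(y)=\sum_{x\in O}\delta(x,y).$$

**Example.** For rankings with the Kendall-tau distance, the GM is the Kemeny consensus. For vectors with the Euclidean distance it is the geometric median.

Nienkötter, Vega-Pons and Jiang [1] studied the robustness of the GM in arbitrary spaces. They proved that if $k<n$ outliers are added to $O$, every GM $\bar q$ of the enlarged set satisfies
$$\delta(\bar q,\bar o)\le\frac{2}{n-k}\,\Omega_O(\bar o). \tag{1}$$
They showed that (1) is asymptotically tight, and they asked for algorithms that reduce the influence of outliers. Their tightness example concerns the GM only, so it leaves open whether another rule can do better.

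To our knowledge, (1) is the best constant known for any rule in general metric spaces. It also appears in [2, Lemma 28], and an earlier version for replaced objects is [3, Theorem 3]. The quantile-based method of [4] addresses the question of [1], with guarantees on the breakdown point. In [5], [6] the error is compared with the radius of a ball containing most of the objects, rather than with a sum of distances. The trimmed means of [7], [8] attain optimal statistical rates up to constant factors.

The closest positive result is [9, Section 4.2]. There the classical trimmed mean $z$ of real numbers is shown to satisfy $|z-y|\le\Omega_O(y)/(n-k)$ for every $y$. Applied coordinatewise, this already halves (1) for the $\ell_p$ norms. It needs coordinates, however, and it does not return a valid ranking, string or graph.

Our contributions are as follows:

- No rule has a constant below $1/(n-k)$, in any space. The GM is essentially optimal among rules that are not told $k$, and among deterministic rules in spaces such as rankings.
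- Our main result is that in **every metric space** a randomized rule attains $1/(n-k)$ if $k\ge n/2$, and $(n+2k)/n^2$ otherwise.
- For $k<n/3$ we construct a metric space in which every rule has constant at least $(n+3k)/(n(n+k))>1/(n-k)$.
- The optimal constant is exactly $1/(n-k)$, for all $k$, in Hadamard spaces, spaces of negative type and finite-dimensional normed spaces.

Section 2 fixes the definitions. Sections 3 to 8 state the results, with proof sketches and examples. The complete proofs follow in Section 9. Section 10 discusses practical use, and Section 11 concludes.

## 2 Displacement constant

Throughout, $1\le k<n$, $N=n+k$, and $\mathcal D$ has at least two objects. The input is $Q=(x_1,\dots,x_N)$. We identify sub-multi-sets of $Q$ with sets of indices.

A *rule* maps $Q$ to a possibly random object $\hat q\in\mathcal D$. It may depend on $\mathcal D$, $n$ and $k$. The rule has *displacement constant* $C$ if
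$$\mathbb E\,\delta(\hat q,\bar o)\le C\,\Omega_O(\bar o)$$
for every $Q$, every $O\subseteq Q$ with $|O|=n$, and every GM $\bar o$ of $O$. The expectation is over the rule's own randomness. We write $C(\mathcal D)$ for the infimum of $C$ over all rules.

Most of our rules come from weights. We call $w\in[0,1]^N$ *dominating* if
$$\sum_{i=1}^N w_i\,\delta(x_i,y)\le\Omega_O(y)\quad\text{for all }y\in\mathcal D\text{ and all }O\subseteq Q,\ |O|=n. \tag{2}$$
Thus one weighted sum must stay below the sum of the $n$ smallest distances, as seen from every object of the space. If the weights have total $W$, then returning $x_i$ with probability $w_i/W$ gives the constant $1/W$.

## 3 Lower bounds from two objects

**Theorem 1.** *Let $\mathcal D$ be a metric space, and consider a rule with displacement constant $C$.*

*(a) It holds that $C\ge 1/(n-k)$.*

*(b) If the rule is deterministic and $\mathcal D$ has a smallest positive distance, then $C\ge 2/(n-k+1)$.*

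*(c) If $k\ge2$ and the rule returns $u$ whenever more than half of $Q$ equals $u$, then $C\ge 2/(n-k+2)$.*

*Proof sketch.* The input consists of two almost equally frequent objects. Either of them can be the original median.

Part (c) covers every rule that is not told $k$ and has a finite constant for each number of outliers below $N/2$. Indeed, the majority copies of $u$ could be the original set, whose sum of distances is zero. A substantial improvement of (1) in arbitrary spaces therefore needs both randomness and a bound on the number of outliers.

**Example.** The Kendall-tau distance and the unit-cost edit distance have smallest positive value $1$. For $n=20$ and $k=10$, the GM has constant $2/10$, and no deterministic rule is below $2/11$.

## 4 Halving the bound in arbitrary metric spaces

**Theorem 2.** *In every metric space, every $Q$ has dominating weights of total*
$$W=\begin{cases}n-k,& k\ge n/2,\\[2pt] n^2/(n+2k),& k\le n/2.\end{cases}$$
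*In particular, $C(\mathcal D)=1/(n-k)$ for every metric space $\mathcal D$ if $k\ge n/2$.*

*Proof sketch.* By the minimax theorem it suffices to answer a known list of candidate medians, each with its own original set. We match the candidates so that the total distance between partners is maximal. The dual solution of this matching problem gives each input object a measure of remoteness that is common to all candidates. Discarding the $k$ most remote objects yields one estimate, and sampling from a random original set yields another. The theorem follows by combining them.

**Example.** Take $20$ strings or graphs under a metric edit distance and add $10$ outliers. The GM is guaranteed to lie within $\Omega_O(\bar o)/5$ of $\bar o$. A suitably drawn input object lies within $\Omega_O(\bar o)/10$ in expectation, and no rule guarantees less.

## 5 Example of a space where the bound cannot be halved

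Some restriction on $k$ in the last statement of Theorem 2 is necessary.

**Theorem 3.** *For $k<n/3$ there is a finite metric space $\mathcal D$ with*
$$C(\mathcal D)\ \ge\ \frac{n+3k}{n(n+k)}\ >\ \frac1{n-k}.$$
*The same lower bound holds in $\ell_\infty^m$, $m=|\mathcal D|$, for all rules whose output lies in the affine hull of $Q$.*

*Proof sketch.* Every choice of $n$ inputs receives its own median, at distance $1$ from these inputs and $3$ from the others. Metrics of this kind are familiar from hardness proofs for facility location [10].

**Example.** For $n=4$ and $k=1$ the space has ten objects. Every rule has constant at least $7/20>1/3$, while Theorem 2 gives $3/8$.

**Corollary 1.** *Let $C^*$ be the supremum of $C(\mathcal D)$ over all metric spaces. Then $C^*=1/(n-k)$ for $k\ge n/2$. For $k\le n/2$,*
$$\max\Big\{\frac1{n-k},\ \frac{n+3k}{n(n+k)}\Big\}\ \le\ C^*\ \le\ \frac{n+2k}{n^2}\ \le\ \frac98\cdot\frac1{n-k}.$$

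To compare the bounds, put $t=k/n$. The last inequality is $(1+2t)(1-t)\le9/8$. The ratio of the two bounds next to $C^*$ is $1+2t^2/(1+3t)$ for $t\le1/3$, and $(1+2t)(1-t)$ for $1/3\le t\le1/2$. It is therefore at most $10/9$, and it is $1+O(t^2)$ for few outliers.

## 6 Results for Hadamard spaces and distances of negative type

For many spaces the optimal weights exist for all $k$ and have an explicit form. A *Hadamard space* $(H,d)$ is a complete CAT(0) space. Examples are Hilbert spaces, complete metric trees, and positive definite matrices with the affine-invariant metric.

Let $c\in H$ minimize the sum of the $2k$ largest of the distances $r_i=d(c,x_i)$. In location theory, $c$ is called a $2k$-centrum (see [11]). Let $\tau$ be the $2k$-th largest $r_i$. We will show that there is $\nu\in[0,1]^N$ with $\sum_i\nu_i=2k$ such that

1. $\nu_i=1$ if $r_i>\tau$, and $\nu_i=0$ if $r_i<\tau$;
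2. $c$ minimizes $\sum_i\nu_i\,d(\cdot,x_i)$ over $H$.

We set $w_i=1-\nu_i$. This discards the $2k$ objects farthest from $c$, with ties split fractionally. The point $c$ is used only for trimming and is not itself robust.

**Theorem 4.** *Let $\mathcal D\subseteq H$ and $\delta=d^p$ with $0<p\le2$. Then the weights $w$ are dominating and have total $n-k$. Hence $C(\mathcal D)=1/(n-k)$ whenever $\delta$ is a metric.*

*If $\mathcal D=H$ and $1\le p\le2$, the minimizer $z$ of $\sum_iw_i\,d(\cdot,x_i)^2$ satisfies $\delta(z,y)\le\Omega_O(y)/(n-k)$ for all $y$ and $O$, so no randomness is needed.*

*Proof sketch.* The discarded mass is balanced around $c$. Seen from any $y$, enough of it lies on the far side of $c$ to pay for the outliers that were kept. The pointwise estimate is a version of the Dunkl–Williams inequality [12].

By Schoenberg's theorem [13], a distance is of negative type exactly when it is a squared Hilbert space distance. The case $p=2$ therefore covers all metrics of negative type, including the Hamming, $\ell_1$ and Kendall-tau distances. It also covers the non-metric squared Euclidean distance, whose GM is not robust [1].

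**Example.** Let $O$ be the four rankings obtained from $\bar o=[1,2,3,4,5]$ by one adjacent swap, as in [1], and add the outlier $[5,4,3,2,1]$. Encode each ranking by its inversions as a vector in $\{0,1\}^{10}$. Take $\nu_i=3/11$ on $O$ and $\nu_i=10/11$ on the outlier. The point $c=\frac12\sum_i\nu_ix_i$ is equidistant from the five vectors, so both conditions hold. The rule returns each original ranking with probability $8/33$ and the outlier with probability $1/33$. Its expected displacement is $14/11$, below the guarantee of $4/3$. The bound (1) is $8/3$.

## 7 Results for normed spaces

By Theorem 3, no weighted average of the inputs attains $1/(n-k)$ for all norms when $k<n/3$. A point outside their affine hull can.

**Theorem 5.** *Let $\mathcal D$ be a finite-dimensional normed space or, more generally, a dual Banach space. For every $Q$ there is $z\in\mathcal D$ with*
$$\|z-y\|\le\frac{\Omega_O(y)}{n-k}\quad\text{for all }y\in\mathcal D\text{ and all }O\subseteq Q,\ |O|=n.$$
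*Hence a deterministic rule attains $C(\mathcal D)=1/(n-k)$.*

*Proof sketch.* Each candidate median is extrapolated through the mean of its original set. The resulting points satisfy a symmetric pairwise inequality, and the minimax theorem selects a convex combination of them. This use of the minimax theorem follows Minty's approach to extension theorems [14].

Without outliers, the inequality in Theorem 5 is the defining property of the Doss expectation [15].

**Example.** The theorem applies to matrices with the spectral or nuclear norm. These norms are not monotone in the absolute values of the entries, so the coordinatewise argument of [9] does not apply.

## 8 A fast rule and replaced objects

The weights in Theorem 2 come from an existence proof. The following rule has a somewhat larger constant but is elementary. It is a metric analogue of pair cancellation in majority voting [16].

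**Theorem 6.** *Let $\mathcal D$ be a metric space and let $t$ be an integer with $k\le t<N/2$. Remove a farthest pair from $Q$, repeat until $t$ pairs are removed, and return a uniformly random remaining object. This rule has displacement constant*
$$\frac{\max\{1,\,3k/(2t)\}}{N-2t}.$$

*Proof sketch.* Each surviving outlier forces the removal of a pair of original objects, and that pair bounds its distance to $\bar o$.

For $t=k$ the constant is $3/(2(n-k))$, which improves (1) for all $n$ and $k$. For even $k<n/2$ and $t=3k/2$ it is $1/(n-2k)$, which agrees with Theorem 3 to first order in $k/n$.

Now suppose that $k<n/2$ of the $n$ objects of $O$ are *replaced*. The GM then moves by at most $2\,\Omega_O(\bar o)/(n-2k)$ [3].

**Corollary 2.** *For replaced objects, the least $C$ for which a rule guarantees $\mathbb E\,\delta(\hat q,\bar o)\le C\,\Omega_O(\bar o)$ is $1/(n-2k)$ in the metric spaces of Theorems 4 and 5. The same holds in every metric space if $k\ge n/3$.*

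## 9 Proofs of the theorems

### 9.1 Proof of Theorem 1

Fix $u\ne v$ and put $\Delta=\delta(u,v)$. By the triangle inequality, an object that forms at least half of a multi-set is a GM of it.

Let $Q$ consist of $\lceil N/2\rceil$ copies of $u$ and $\lfloor N/2\rfloor$ copies of $v$. If $k$ copies of $v$ are the outliers, then $u$ is a GM with sum of distances $(\lfloor N/2\rfloor-k)\Delta$. If $k$ copies of $u$ are the outliers, then $v$ is a GM with sum $(\lceil N/2\rceil-k)\Delta$. Therefore
$$\Delta\le\mathbb E\,\delta(\hat q,u)+\mathbb E\,\delta(\hat q,v)\le C(N-2k)\Delta=C(n-k)\Delta,$$
which proves (a).

For (b), let $\Delta$ be the smallest positive distance. The output is at distance at least $\Delta$ from $u$ or from $v$. Both sums of distances are at most $(n-k+1)\Delta/2$.

For (c), take $\lfloor N/2\rfloor+1$ copies of $u$ and let the rest be $v$. The rule returns $u$. If $k\ge2$ copies of $u$ are the outliers, then $v$ is a GM with sum at most $(n-k+2)\Delta/2$. ∎

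### 9.2 Proof of Theorem 2

**Part 1: Reduction.** Call a pair $(O,y)$ as in (2) a *scenario*. The set
$$\mathcal W=\Big\{w\in[0,1]^N:\sum_iw_i=W\Big\}$$
is compact and convex, and each scenario imposes one closed linear constraint on it. So it suffices to satisfy any finite family of scenarios.

By the minimax theorem, it then suffices to satisfy each convex combination of these constraints separately. By continuity we may assume that the coefficients are rational. By repeating scenarios we may assume that they are equal.

We are thus given scenarios $(O_j,y_j)$, $j=1,\dots,M$. Put
$$a_{ij}=\delta(x_i,y_j),\quad \Omega_j=\sum_{i\in O_j}a_{ij},\quad f_i=\frac1M\sum_ja_{ij},\quad \bar\Omega=\frac1M\sum_j\Omega_j.$$
We must find $w\in\mathcal W$ with $\sum_iw_if_i\le\bar\Omega$.

**Part 2: Matching the scenarios.** Let the permutation $\sigma$ maximize $\sum_j\delta(y_j,y_{\sigma(j)})$. Linear programming duality for the assignment problem gives numbers $u_j,v_l$ with $u_j+v_l\ge\delta(y_j,y_l)$ for all $j,l$, and with $\sum_j(u_j+v_j)$ equal to this maximum. For $\rho_j=(u_j+v_j)/2$ it follows that
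$$\delta(y_j,y_l)\le\rho_j+\rho_l\ \text{ for all }j,l,\qquad \delta(y_j,y_{\sigma(j)})=\rho_j+\rho_{\sigma(j)}. \tag{3}$$
The inequality follows from the symmetry of $\delta$. The equality holds because its two sides have the same sum over $j$. Taking $l=j$ shows $\rho_j\ge0$. Let $\bar\rho$ be the average of the $\rho_j$.

Define the remoteness of $x_i$ as $m_i=\min_l(a_{il}+\rho_l)$. By (3), $a_{ij}\le a_{il}+\rho_l+\rho_j$ for all $l$. Hence
$$m_i-\rho_j\le a_{ij}\le m_i+\rho_j. \tag{4}$$
Let $U$ be a set of $k$ indices with the largest $m_i$. It does not depend on $j$.

**Part 3: First estimate.** Fix $j$, write $j'=\sigma(j)$ and $D=\rho_j+\rho_{j'}=\delta(y_j,y_{j'})$, and put
$$h_i=\tfrac12\,(a_{ij}+a_{ij'}-D).$$
The triangle inequality gives $0\le h_i\le\min\{a_{ij},a_{ij'}\}$. Together with (4), and writing $s_+=\max\{s,0\}$, we also have
$$(m_i-D)_+\le h_i\le m_i. \tag{5}$$

Let $B$ be the set of indices in neither $O_j$ nor $O_{j'}$. Then $|B|\le k$ and $|O_j\cap O_{j'}|=n-k+|B|$. An index in both sets contributes $D+2h_i\ge D+h_i$ to $\Omega_j+\Omega_{j'}$. An index in exactly one of them contributes at least $h_i$. Thus
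$$\Omega_j+\Omega_{j'}\ \ge\ (n-k+|B|)D+\sum_{i\notin B}h_i\ =\ (n-k)D+\sum_{i=1}^Nh_i-\sum_{i\in B}(h_i-D).$$
By (5) and the choice of $U$,
$$\sum_{i\in B}(h_i-D)\le\sum_{i\in B}(m_i-D)_+\le\sum_{i\in U}(m_i-D)_+\le\sum_{i\in U}h_i.$$
Consequently
$$\Omega_j+\Omega_{j'}\ge(n-k)D+\sum_{i\notin U}h_i.$$
Now average over $j$. The averages of $D$ and $h_i$ are $2\bar\rho$ and $f_i-\bar\rho$. In particular, $f_i\ge\bar\rho$ for every $i$. Since $n$ indices lie outside $U$, we obtain
$$\sum_{i\notin U}f_i+(n-2k)\bar\rho\ \le\ 2\bar\Omega. \tag{6}$$

**Part 4: Second estimate.** Let $p_i$ be the fraction of scenarios with $i\in O_j$, so that $\sum_ip_i=n$. For any $j,l$ we have $|O_l\setminus O_j|\le k$. By (3),
$$\sum_{i\in O_l}a_{ij}\le\sum_{i\in O_l\cap O_j}a_{ij}+\sum_{i\in O_l\setminus O_j}a_{il}+k(\rho_j+\rho_l).$$
Add the same inequality with $j$ and $l$ exchanged. The right-hand sides sum to $\Omega_j+\Omega_l+2k(\rho_j+\rho_l)$. Averaging over all pairs $(j,l)$ gives
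$$\sum_ip_if_i\ \le\ \bar\Omega+2k\bar\rho. \tag{7}$$

**Part 5: The weights.** Let $k\ge n/2$. Then $n-2k\le0$, so we may insert $\bar\rho\le\frac1n\sum_{i\notin U}f_i$ into (6). This gives
$$\frac{n-k}{n}\sum_{i\notin U}f_i\le\bar\Omega.$$
We take $w_i=(n-k)/n$ outside $U$ and $w_i=0$ on $U$. The total is $n-k$.

Let $k\le n/2$. Add $2k$ times (6) to $n-2k$ times (7). The terms in $\bar\rho$ cancel, and $\bar\Omega$ has coefficient $n+2k$. Hence $\sum_iw_if_i\le\bar\Omega$ for
$$w_i=\frac{2k\,\mathbf 1[i\notin U]+(n-2k)p_i}{n+2k}.$$
These weights lie in $[0,1]$ and have total $n^2/(n+2k)$.

The last statement of the theorem now follows from Theorem 1(a). ∎

### 9.3 Proof of Theorem 3

Take vertices $x_1,\dots,x_N$ and one vertex $y_S$ for each $n$-subset $S$ of $\{1,\dots,N\}$. Join $x_i$ to $y_S$ if $i\in S$. Let $\mathcal D$ be this bipartite graph with its shortest-path metric.

Any two vertices on the same side have a common neighbour, because $n\ge2$ and $2n>N$. Their distance is therefore $2$. Moreover, $\delta(x_i,y_S)$ is $1$ for $i\in S$ and $3$ otherwise.

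Let $Q=(x_1,\dots,x_N)$. Any $n$ objects at mutual distance $2$ have sum of distances at least $n$ to every point, as is seen by adding the triangle inequalities along a cycle through them. Since $\Omega_S(y_S)=n$, the object $y_S$ is a GM of $S$.

Choose $S$ uniformly at random. The output $x_i$ has expected distance $1+2k/N$ from $y_S$. The output $y_T$ has expected distance
$$2-2\Big/\binom Nn\ \ge\ 2-\frac2N\ \ge\ 1+\frac{2k}N,$$
since $N-2k\ge2$. So for every rule some $S$ has $\mathbb E\,\delta(\hat q,y_S)\ge1+2k/N$. Dividing by $n$ gives the bound. It exceeds $1/(n-k)$ because
$$(n+3k)(n-k)-n(n+k)=k(n-3k)>0.$$

For the second statement, embed $\mathcal D$ isometrically in $\ell_\infty^m$ by $x\mapsto(\delta(x,x'))_{x'\in\mathcal D}$. The cycle argument shows that $y_S$ remains a GM of $S$. Let $z=\sum_i\alpha_ix_i$ with $\sum_i\alpha_i=1$. The coordinate indexed by $y_S$ gives
$$\|z-y_S\|_\infty\ge\sum_i\alpha_i\,\delta(x_i,y_S).$$
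The average of the right-hand side over $S$ is again $1+2k/N$. ∎

### 9.4 Proof of Theorem 4

We use three standard facts about Hadamard spaces [17], [18].

- Along a unit-speed geodesic $\gamma$, the functions $d(\gamma(t),x)$ and $d(\gamma(t),x)^2-t^2$ are convex.
- A continuous convex function with bounded sublevel sets attains its minimum.
- If $z$ minimizes $\sum_iw_id(\cdot,x_i)^2$ and $g$ is continuous and convex, then $g(z)\le\sum_iw_ig(x_i)/\sum_iw_i$ (Jensen's inequality).

**Part 1: Existence of the weights.** Let $K=\{\nu\in[0,1]^N:\sum_i\nu_i=2k\}$. The function $T(b)=\max_{\nu\in K}\langle\nu,b\rangle$ is the sum of the $2k$ largest entries of $b\in\mathbb R^N$. It is convex and monotone. By the first two facts, the point $c$ exists.

The set
$$Z=\{b\in\mathbb R^N:\ \text{there is }c'\in H\text{ with }b_i\ge d(c',x_i)\text{ for all }i\}$$
is convex, and $r=(r_i)$ minimizes $T$ on it. Hence $T$ has a subgradient $\nu$ at $r$ with $\langle\nu,b-r\rangle\ge0$ for all $b\in Z$. This gives condition 2. The subgradients of $T$ at $r$ are the maximizers of $\langle\cdot,r\rangle$ on $K$, which gives condition 1. The weights $w=1-\nu$ have total $N-2k=n-k$.

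**Part 2: Balance of the discarded mass.** Fix $y$ and put $\ell=d(c,y)$. We claim that there are $\beta_i\in[0,1]$ with
$$\sum_i\nu_i\beta_i\ge k,\qquad d(x_i,y)^2\ge\beta_i(r_i+\ell)^2. \tag{8}$$
If $\ell=0$, take $\beta_i=1$. Otherwise, let $\gamma$ be the unit-speed geodesic from $c$ to $y$. Let $s_i\in[-1,1]$ be the right derivative of $d(\gamma(t),x_i)$ at $0$, and put $\beta_i=(1+s_i)/2$.

Condition 2 gives $\sum_i\nu_is_i\ge0$, which is the first inequality in (8). Convexity of $d(\gamma(t),x_i)^2-t^2$ gives
$$d(x_i,y)^2\ \ge\ r_i^2+2r_i\ell s_i+\ell^2\ =\ \beta_i(r_i+\ell)^2+(1-\beta_i)(r_i-\ell)^2,$$
which implies the second.

**Part 3: Domination.** Put $\Theta=(\tau+\ell)^p$. If $w_i>0$, then $r_i\le\tau$, so $\delta(x_i,y)\le\Theta$. If $\nu_i>0$, then $r_i\ge\tau$, so (8) and $p\le2$ give
$$\delta(x_i,y)\ge\beta_i^{p/2}\,\Theta\ge\beta_i\Theta.$$

Let $|O|=n$ and $P=Q\setminus O$. Since $|P|=k$ and $\beta_i\le1$, the first inequality in (8) yields
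$$\sum_{i\in P}w_i\,\delta(x_i,y)\le\Theta\Big(k-\sum_{i\in P}\nu_i\Big)\le\Theta\sum_{i\in O}\nu_i\beta_i\le\sum_{i\in O}\nu_i\,\delta(x_i,y).$$
Adding $\sum_{i\in O}w_i\delta(x_i,y)$ to both ends gives (2).

Optimality for metrics follows from Theorem 1(a). The statement about $z$ is Jensen's inequality for $g=d(\cdot,y)^p$. ∎

### 9.5 Proof of Theorem 5

We must show that the closed balls with centre $y$ and radius $\Omega_O(y)/(n-k)$ have a common point. They are weak\*-compact, so it suffices to treat finitely many scenarios $(O_j,y_j)$. Denote their radii by $R_j$, and define
$$z_l=y_l+\frac1{n-k}\sum_{i\in O_l}(x_i-y_l).$$
Given $j$ and $l$, choose $I\subseteq O_j\cap O_l$ with $|I|=n-k$. Then
$$(n-k)(z_l-y_j)=\sum_{i\in I}(x_i-y_j)+\sum_{i\in O_l\setminus I}(x_i-y_l).$$
The same identity holds with $j$ and $l$ exchanged and the same $I$. Taking norms and adding gives
$$\|z_l-y_j\|+\|z_j-y_l\|\le R_j+R_l.$$
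The matrix $A_{jl}=\|z_l-y_j\|-R_j$ thus satisfies $\lambda^{\mathsf T}A\lambda\le0$ for every probability vector $\lambda$. By the minimax theorem there is a probability vector $\mu$ with $A\mu\le0$. For $z=\sum_l\mu_lz_l$ and every $j$,
$$\|z-y_j\|\le\sum_l\mu_l\|z_l-y_j\|\le R_j.$$
Optimality follows from Theorem 1(a). ∎

### 9.6 Proof of Theorem 6

Write $a(x)=\delta(x,\bar o)$. Let $\{u,v\}$ be a removed pair with $a(u)\le a(v)$, and let $x$ be a remaining object. The pair was farthest at a time when $x$ was present, so
$$a(x)\le\delta(x,u)+a(u)\le\delta(u,v)+a(u)\le\tfrac32\big(a(u)+a(v)\big).$$

Suppose $s$ outliers remain. If $s=0$, the remaining objects have total $a$-value at most $\Omega_O(\bar o)$. Otherwise, at least $t-k+s\ge1$ removed pairs lie entirely in $O$. Let $V$ be the total $a$-value of these pairs. Averaging the inequality above over them, the remaining outliers have total value at most
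$$\frac{3s}{2(t-k+s)}\,V\le\frac{3k}{2t}\,V,$$
because $s\le k\le t$. The remaining objects of $O$ have total value at most $\Omega_O(\bar o)-V$. Add the two bounds and divide by $N-2t$. ∎

### 9.7 Proof of Corollary 2

Let $X$ consist of $n-k$ unchanged objects. The input is $X$ with $k$ objects added. Theorems 2, 4 and 5 bound the distance to every $y$, not only to a GM of $X$. Apply them with $n-k$ in place of $n$ and with $y=\bar o$:
$$\mathbb E\,\delta(\hat q,\bar o)\le\frac{\Omega_X(\bar o)}{n-2k}\le\frac{\Omega_O(\bar o)}{n-2k}.$$
The condition $k\ge(n-k)/2$ of Theorem 2 is $k\ge n/3$.

For the lower bound, take $\lceil n/2\rceil$ copies of $u$ and $\lfloor n/2\rfloor$ copies of $v$. Changing $k$ copies of either object into the other gives two possible original sets, with GMs $u$ and $v$. Their sums of distances add up to $(n-2k)\,\delta(u,v)$. The argument for Theorem 1(a) applies. ∎

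## 10 Applicability of the results

For rankings, binary vectors and kernel-induced metrics, the weights of Theorem 4 require only the $N\times N$ distance matrix. After embedding the inputs in Euclidean space, one solves the second-order cone program
$$\min_{c,\theta,\xi}\ 2k\theta+\sum_i\xi_i\quad\text{subject to}\quad\|c-x_i\|\le\theta+\xi_i,\quad \xi_i\ge0.$$
The multipliers of the distance constraints form a valid $\nu$. No median of rankings has to be computed. For edit distances and the angular distance on rotations, the rule of Theorem 6 needs only the sorted pairwise distances.

An upper bound $k$ on the number of outliers is enough. If fewer occur, (2) applies to any $N-k$ of the original objects, and omitting objects does not increase a sum of distances.

All guarantees here concern the worst case, and those for randomized rules hold in expectation. On a particular input the GM may do better. In the ranking example of Section 6, it does not move at all.

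## 11 Conclusion

The displacement bound of [1] can be improved by a factor of at most two. The full factor is attained in every metric space once outliers form at least a third of the input. It is attained for every $k<n$ in Hadamard spaces, spaces of negative type and finite-dimensional normed spaces. It can fail when outliers form less than a quarter of the input, although a factor of $16/9$ is always attainable.

We have not determined the worst-case constant for general metrics when $k<n/2$. In particular, we do not know whether the lower bound in Corollary 1 is exact, which would place the threshold for the full factor at $k=n/3$. We also do not know whether the weights of Theorem 2 can be computed in polynomial time.
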